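# Minimax Rates for Spectral Differential Network Analysis of High-Dimensional Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** The change in a spectral network between two conditions is described by the difference $\Delta$ of two inverse spectral density matrices. Hellstern et al. (2025) estimate an $s$-sparse $\Delta$ from $n$ observations with Frobenius error $O(sn^{-1/3})$ under geometrically decaying dependence. Under their assumptions, we show that the minimax rate for differences of bounded Frobenius norm is $s^{3/4}n^{-1/2}$, and that order $s^{3/2}$ observations are necessary and sufficient for consistency. With no restriction on the size of $\Delta$, we obtain the error $s^{7/8}n^{-1/2}$ in general and the optimal error $s^{3/4}n^{-1/2}$ for Gaussian series. All statements hold up to logarithmic factors. The estimator adds one data-driven matrix to both inverse spectral densities, which preserves their difference and reduces the noise in the D-trace loss.

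## 1 INTRODUCTION

Multichannel recordings, such as electroencephalograms, are often collected before and after an intervention in order to learn which connections have changed. At a given frequency, the direct linear connections are encoded by the inverse spectral density (Dahlhaus, 2000). An intervention may alter only a few connections of a dense network. This motivates estimating the difference $\Delta$ of the two inverse spectral densities without assuming that either is sparse.

For independent observations, direct estimators were developed by Zhao et al. (2014) and Yuan et al. (2017), and Zhao et al. (2024) give a minimax result. For time series, the closest work is the Spectral D-trace Difference (SDD) estimator of Hellstern et al. (2025). Their Theorem 1 states an error of order $sn^{-1/3}$, where $s$ counts the nonzero entries of $\Delta$. Its proof gives

$$\|\hat\Delta_{\rm SDD}-\Delta\|_F\lesssim \sqrt s\,(1+\|\Delta\|_1)\,n^{-1/3}\qquad\text{for } n\gtrsim s^3, \tag{1}$$

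which is the stated bound when $\|\Delta\|_F=O(1)$. Related estimators are studied by Roy et al. (2024) for classification and by Tugnait (2025) for Gaussian series with group penalties across frequencies. Hellstern et al. (2026) develop inference for single entries. To our knowledge, none of these works determines the optimal rate.

Part of the loss in (1) is smoothing bias, which flat-top windows are known to reduce (Politis and Romano, 1995; see Mendes and Lopes, 2023, for high dimensions). That does not settle the problem. Even spectral estimates with entrywise error $n^{-1/2}$, inserted into the proof of (1), give only $\sqrt s(1+\|\Delta\|_1)n^{-1/2}$. This is $sn^{-1/2}$ for bounded $\|\Delta\|_F$ and $s^{3/2}n^{-1/2}$ in general.

We show that the minimax rate over $\|\Delta\|_1\le B$ is $\sqrt{sB/n}$, up to logarithms, when $1\le B\lesssim\sqrt s$ and $n$ is large. The upper bound requires no Gaussianity and no bound on the largest eigenvalues. The lower bound shows that the familiar sparse rate $\sqrt{s/n}$ is unattainable in this model.

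**Notation.** The conjugate transpose of $A$ is $A^*$. The norms $\|A\|_1,\|A\|_\infty,\|A\|_0$ are entrywise, $\|A\|_F$ is the Frobenius norm, and $\|A\|$ is the operator or Euclidean norm. We write $r_j(A)=\sum_k|A_{jk}|$, $\|x\|_Q^2=x^*Qx$ and $\|X\|_{(q)}=(\mathbb E\|X\|_F^q)^{1/q}$.

## 2 METHOD

**(A) Inputs.** In condition $l\in\{1,2\}$ we observe $n_l$ consecutive values of a centered stationary series $x_{l,t}\in\mathbb R^p$. Put $n=\min(n_1,n_2)$ and $L=\log(enp)$. For a fixed frequency $\lambda\in[0,\pi]$, let

$$f_l=\frac1{2\pi}\sum_h e^{-\mathrm i\lambda h}\Gamma_l(h),\qquad \Gamma_l(h)=\mathbb E\,x_{l,t}x_{l,t+h}^T,\qquad \Omega_l=f_l^{-1},\qquad\Delta=\Omega_1-\Omega_2 .$$

We work with Hermitian matrices. Passing to the real expansion used by SDD changes only constants. The procedure uses numbers $\nu\in(0,1]$, $s\ge1$ and $1\le B\le s/\nu$ such that

$$f_1,f_2\succeq\nu I,\qquad\|\Delta\|_0\le s,\qquad\|\Delta\|_1\le B. \tag{2}$$

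The lower eigenvalue bound also enters the constant in (1). It implies $\|\Delta\|\le1/\nu$, so $B=s/\nu$ is always a valid choice. Set

$$b=\min(B,\sqrt s/\nu),\qquad\theta=\sqrt{B/b},$$

and note that $1\le b\le B\le b^2$. If both series are Gaussian, we may instead take $\theta=1$.

There are $K=\lceil\log_2\log_2(4B)\rceil$ stages, with tuning parameters

$$g_k=\sqrt\theta\,B^{1/2^k},\qquad \tau_0=L^6\sqrt{b/n},\qquad\tau_k=g_k\tau_0\quad(k\ge1).$$

**(B) Computing the Spectral Densities.** Let $m=\lceil bL^2\rceil$. Cut time into blocks of length $8m$ with centers $c_i=(8i-4)m$. Each stage uses the next $N=\lfloor n/(8mK)\rfloor$ blocks. Define the tapers

$$w(u)=(1-|u|/m)_+,\qquad w'(u)=\min\{1,(3-|u|/m)_+\}.$$

Let $Y_{l,i}=(2\pi m)^{-1/2}\sum_t w(t-c_i)e^{\mathrm i\lambda t}x_{l,t}$, and define $Z_{l,i}$ in the same way with $w'$. Summing over the blocks of the current stage, put

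$$\hat f_l=\frac1{2N}\sum_i\left(Y_{l,i}Z_{l,i}^*+Z_{l,i}Y_{l,i}^*\right).$$

This is a flat-top estimator, since

$$m^{-1}\sum_uw(u)w'(u+h)=1\qquad\text{for }|h|\le m. \tag{3}$$

**(C) Balancing the Two Conditions.** For any $\Lambda\succeq0$, the matrices $U_l=(\Omega_l+\Lambda)^{-1}$ satisfy $U_1^{-1}-U_2^{-1}=\Delta$. We use this freedom to make $U_1$ and $U_2$ comparable. Start with $\Lambda_1=0$ and $D_0=0$. Stage $k$ computes

$$\hat U_l=(I+\hat f_l\Lambda_k)^{-1}\hat f_l .$$

After step (D) has produced $D_k$, it updates

$$\Lambda_{k+1}=\tfrac12\Lambda_k+\theta^{-1}\Lambda(D_k),\qquad \Lambda(D)=\operatorname{diag}\{\min(r_j(D),1)\}+D^2 .$$

**(D) Direct Estimation of the Difference.** Let $\mathcal D_k$ be the convex set of Hermitian $D$ satisfying

$$\|D\|\le\frac1\nu,\qquad\|D\|_1\le B,\qquad\sum_jr_j(D)^2\le b^2,\qquad\|\hat f_1D\hat f_2-\hat f_2+\hat f_1\|_\infty\le1, \tag{4}$$

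together with $\|D-D_{k-1}\|_1\le2bg_k$. On this set consider the penalized D-trace loss

$$\tfrac12\operatorname{tr}(D\hat U_1D\hat U_2)-\operatorname{tr}\{D(\hat U_2-\hat U_1)\}+\tau_k\|D\|_1 .$$

The loss need not be convex, but an approximate stationary point suffices. With $G(D)=\hat U_1D\hat U_2-\hat U_2+\hat U_1$, let $D_k\in\mathcal D_k$ be any measurable function of the data used so far such that

$$\operatorname{Re}\operatorname{tr}\{(D_k-D)G(D_k)\}+\tau_k(\|D_k\|_1-\|D\|_1)\le1/n\qquad\text{for all }D\in\mathcal D_k. \tag{5}$$

Appendix A finds such a point with polynomially many semidefinite programs. If an inverse in (C) does not exist or $\mathcal D_k$ is empty, set $D_k=D_{k-1}$.

**(E) Output.** Return $\hat\Delta=D_K$.

## 3 THEORY

Assumption 1, recalled in Appendix B, is the assumption of Hellstern et al. (2025). It constrains the tails and temporal dependence of each coordinate separately.

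**Theorem 1.** *Let Assumption 1 and (2) hold, and let $H>0$. There is a constant $C$, depending only on $H$, $\nu$ and the constants of Assumption 1, with the following property. If $n\ge CL^{12}bB^2$, then with probability at least $1-(np)^{-H}$,*

$$\|\hat\Delta-\Delta\|_F^2\le C\min(s\tau^2,\;B\tau),\qquad\text{where }\tau=L^6\sqrt{\theta b/n}.$$

The table gives the main cases, omitting constants and powers of $L$. The SDD bounds require $n\gtrsim s^3$ in every row.

| Setting | SDD bound (1) | Theorem 1 | Sample size in Theorem 1 |
|---|---|---|---|
| $B\lesssim\sqrt s$ | $\sqrt s\,B\,n^{-1/3}$ | $\sqrt{sB}\,n^{-1/2}$ | $B^3$ |
| Bounded Frobenius norm | $s\,n^{-1/3}$ | $s^{3/4}n^{-1/2}$ | $s^{3/2}$ |
| Any $s$-sparse $\Delta$, Gaussian series | $s^{3/2}n^{-1/3}$ | $s^{3/4}n^{-1/2}$ | $s^{5/2}$ |
| Any $s$-sparse $\Delta$ | $s^{3/2}n^{-1/3}$ | $s^{7/8}n^{-1/2}$ | $s^{5/2}$ |

Theorem 1 also allows $\log p$ to grow as a small power of $n$, whereas the guarantee for SDD concerns polynomially growing $p$. The next theorem shows that the rates in the first three rows are optimal.

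**Theorem 2.** *There are numerical values of $\nu$ and of the constants in Assumption 1 for which the following holds. Let $4\le s\le p$, $1\le B\le s/\nu$ and $n_1=n_2=n$. For every estimator $\check\Delta$ there are two independent Gaussian moving averages of order at most two, satisfying Assumption 1, (2) and $\|\Delta\|_F\le1$, such that with probability at least $1/8$,*

$$\|\check\Delta-\Delta\|_F^2\ge c_\lambda\min\left(\frac{sb}n,\;B\sqrt{\frac bn},\;1\right).$$

*The constant $c_\lambda>0$ depends only on $\lambda$.*

When $\theta=O(1)$, the two theorems match up to a power of $L$ throughout the range of Theorem 1. When $B\lesssim\sqrt s$, the lower bound tends to zero only if $n/B^3\to\infty$. In that case the sample size requirement is also sharp up to logarithms.

The proofs are in Appendix C. The main difficulty is that the gradient of the usual D-trace loss contains $(\hat f_1-f_1)\Omega_1f_2$, which is noisy when $f_2$ is much larger than $f_1$ in some direction. Step (C) corrects this, but introduces products of linear combinations of many coordinates, whose fourth moments can be large. Lemma 1 confines the effect of those moments to nearby time points. Lemma 3 then splits the gradient into a part with small entries and a part with small weighted Frobenius norm. Lemma 4 supplies restricted strong convexity in the same weighted norm.

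Several tools are borrowed. The martingale decomposition is due to Gordin (1969), and its combination with a finite-memory approximation follows Liu and Wu (2010). The final penalized-loss argument adapts Negahban et al. (2012) and Loh and Wainwright (2015).

## 4 DISCUSSION

The exponent $3/4$ has a simple source. Assumption 1 permits a common signal, shared by order $s$ channels, that vanishes at $\lambda$ and is strong at other frequencies. In the direction of that signal, only a band of width $s^{-1/2}$ around $\lambda$ is informative. Each of order $s$ entries of $\Delta$ then costs variance $\sqrt s/n$.

We have not determined the minimax rate for non-Gaussian series with $B\gg\sqrt s$. At $B\asymp s$, the optimal exponent of $s$ lies between $3/4$ and $7/8$. The logarithmic factors are not optimized, and we make no claim about numerical performance. As in the theory for SDD, the tuning uses a bound on $\|\Delta\|_1$. It also uses $\nu$ and, when $B>\sqrt s/\nu$, a bound on $s$.

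## 5 CONCLUSION

Geometrically decaying dependence does not force the rate $n^{-1/3}$ in spectral differential network analysis, but it does make sparsity more costly than the usual $\sqrt s$. For differences of bounded Frobenius norm, the optimal error is $s^{3/4}n^{-1/2}$ up to logarithms, and a balanced D-trace estimator attains it.

# Appendix

## A ADDITIONAL DETAILS FOR METHODS

A point satisfying (5) can be found by the Frank–Wolfe method. For a feasible candidate $D'$ in place of $D_k$, maximizing the left side of (5) over $D\in\mathcal D_k$ is a semidefinite program.

Suppose the maximum exceeds $1/n$ and is attained at $D$. For $t\in[0,1]$, moving to $D'+t(D-D')$ lowers the penalized loss by at least $t/n-\Theta t^2$, where $\Theta=1+2B^2\|\hat U_1\|_\infty\|\hat U_2\|_\infty$. The choice $t=1/(2n\Theta)$ gains at least $1/(4n^2\Theta)$.

On the event used to prove Theorem 1, we have $\|\hat U_l\|_\infty=O(1)$ and the loss has range $O(B^2)$. Hence $O(n^2B^4)$ steps suffice.

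## B FUNCTIONAL DEPENDENCE FRAMEWORK

Following Wu (2005), write $x_{l,t}=\Phi_l(\dots,\epsilon_{t-1},\epsilon_t)$ with i.i.d. vectors $\epsilon_t$, and let $\mathcal F_t=\sigma(\epsilon_u:u\le t)$. The two series may share innovations. Let $x'_{l,t}$ result from replacing $\epsilon_0$ by an independent copy.

**Assumption 1.** There are $C_0,\kappa>0$ and $\rho\in(0,1)$ such that, for all $l$, $j$ and $t\ge0$,

$$\|x_{l,jt}-x'_{l,jt}\|_{(2)}\le C_0\rho^t,\qquad\mathbb E\exp(\kappa|x_{l,j0}|)\le C_0 .$$

Reveal $\epsilon_t,\epsilon_{t-1},\dots$ one at a time. By Jensen's inequality, the martingale increment of $x_{l,jt}$ due to $\epsilon_{t-u}$ has $L^2$ norm at most $C_0\rho^u$. Consequently,

$$\|x_{l,jt}-\mathbb E(x_{l,jt}\mid\epsilon_{t-\ell+1},\dots,\epsilon_t)\|_{(2)}\lesssim\rho^\ell,\qquad\|\Gamma_l(h)\|_\infty\lesssim\rho^{|h|},\qquad\|f_l\|_\infty\lesssim1. \tag{6}$$

## C THEORETICAL RESULTS

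Until the proof of Theorem 2, we assume the hypotheses of Theorem 1. Constants in $\lesssim$ depend only on $C_0,\rho,\kappa,\nu,H$. Put $J=H+3$ and

$$\eta=C_1L^{11/2}\sqrt{Kb/n},$$

where $C_1$ is fixed in Lemma 1. We have $\eta/\tau_0=C_1\sqrt{K/L}$ and $K=O(\log\log n)$. By enlarging the constant in the sample size condition, we may therefore assume that **$n$ is as large, and $\eta/\tau_0$, $B\tau_0$ and $\eta B$ are as small, as any prescribed constants.**

For a matrix $A$ with $p$ rows, define

$$\beta(A)=\sup_{\|x\|_\infty\le1}\|A^*x\|=\sup_{\|z\|\le1}\|Az\|_1,\qquad[A]=\|f_l^{1/2}A\|_F+\beta(A)/b .$$

The condition $l$ will be clear from context. For a vector, $\beta(a)=\|a\|_1$.

We use two published inequalities.

**Fact 1** (Pinelis, 1994, Theorem 4.1). For independent centered Hilbert-space-valued $V_t$ and $q\ge2$,

$$\Big\|\sum_t V_t\Big\|_{(q)}\lesssim\sqrt q\,\Big(\sum_t\|V_t\|_{(2)}^2\Big)^{1/2}+q\,\big\|\max_t\|V_t\|\big\|_{(q)}.$$

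Now suppose that $T\le n$, that $L\le q\lesssim L$, and that each centered $V_t$ depends only on innovations within distance $O(L)$ of $t$. Splitting the sum into $O(L)$ residue classes gives

$$\Big\|\sum_{t=1}^TV_t\Big\|_{(q)}\lesssim L\sqrt T\max_t\|V_t\|_{(2)}+L^2\max_t\|V_t\|_{(q)}. \tag{7}$$

**Fact 2** (Brugiapaglia et al., 2021, Theorem 1.1). There are absolute constants $c_0,c_1,c_2>0$ with the following property. Let $X_1,\dots,X_N$ be i.i.d. copies of $X\in\mathbb C^p$ with $\|X\|_\infty\le M_0$. Let $\mathcal T\subseteq\{a:\|a\|_1\le b\}$ and $0<\delta_0<c_2$, and suppose that

$$N\ge c_0M_0^2b^2\delta_0^{-2}\log(ep)\log^2(b^2M_0^2/\delta_0).$$

Then, with probability at least $1-2\exp\{-\delta_0^2N/(b^2M_0^2)\}$,

$$\sup_{a\in\mathcal T}\Big|\frac1N\sum_i|a^*X_i|^2-\mathbb E|a^*X|^2\Big|\le c_1\delta_0\Big(1+\sup_{a\in\mathcal T}\mathbb E|a^*X|^2\Big).$$

**Lemma 1** (Concentration of $\hat f_l$). *Fix a stage and a condition, and let $\mathcal G$ be generated by the innovations preceding the stage. For $C_1$ large enough, $E=\hat f_l-f_l$ is a sum $E^{\rm far}+E^{\rm near}$ of Hermitian matrices with the following property. For each pair of $\mathcal G$-measurable matrices $A,A'$, with probability at least $1-e^{-JL}$,*

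$$\|A^*E^{\rm far}A'\|_F\le\eta[A][A'],\qquad\|A^*E^{\rm near}A'\|_F\le\eta\,b^{-1/2}\beta(A)[A'], \tag{8}$$

$$|a^*Ea|\le\eta b\,[a]^2\qquad\text{for all }a\in\mathbb C^p. \tag{9}$$

*For a Gaussian series one may take $E^{\rm near}=0$.*

*Proof.* We drop the index $l$. Put $q=\lceil(J+7)L\rceil$ and $n_0=Nm$. Then $n_0\asymp n/K$, $n_0\ge L^{11}b^3$ and $N\gtrsim L^9b^2$. By Markov's inequality, a bound on a $q$th moment norm holds as a deviation bound, up to a factor $e$, outside an event of probability $e^{-q}$.

*Step 1: bounded variables with finite memory.* Clip each coordinate of $x_t$ at $\pm C'L$. Take the conditional expectation given $\epsilon_{t-\ell+1},\dots,\epsilon_t$, where $\ell=\lceil C'L\rceil$, and subtract the mean. Call the result $\tilde x_t$. For large $n$ we have $\ell\le m$.

By (6), the exponential moment bound and interpolation between second and eighth moments, a large constant $C'$ gives

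$$\max_j\|x_{jt}-\tilde x_{jt}\|_{(4)}+\sum_{|h|\ge\ell}\|\Gamma(h)\|_\infty\le\varepsilon:=e^{-(J+7)L}.$$

Let $\tilde f$ be the spectral density of $\tilde x$ at $\lambda$. Let $\tilde Y_i,\tilde Z_i,\check f$ be the statistics of step (B) computed from $\tilde x$. By (3), $\mathbb E\tilde Y_i\tilde Z_i^*=\tilde f$. Moreover, $\|\tilde f-f\|_\infty\lesssim\ell\varepsilon$ and $\mathbb E\|\hat f-\check f\|_\infty\lesssim p^2m\varepsilon$.

Thus $E^0=E-(\check f-\tilde f)$ has entries at most $(np)^{-3}$ in modulus, outside an event of probability $e^{-(J+1)L}$. Every row of $A$ has Euclidean norm at most $\beta(A)\le b[A]$, and $b^2\le n$. Hence, for all $A,A'$ simultaneously,

$$\|A^*E^0A'\|_F\le n^{-2}[A][A'],\qquad\|\tilde f^{1/2}A\|_F\le[A].$$

We include $E^0$ in $E^{\rm far}$.

The pair $(\tilde Y_i,\tilde Z_i)$ depends only on innovations in block $i$. These pairs are independent of $\mathcal G$ and are i.i.d. up to deterministic phase factors. We may therefore treat $A$ and $A'$ as fixed.

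*Step 2: martingale decomposition.* Put

$$y_t=(2\pi)^{-1/2}e^{\mathrm i\lambda t}\tilde x_t,\qquad\xi_t=\sum_{u=1}^{\ell-1}\mathbb E(y_{t+u}\mid\mathcal F_t),\qquad M_t=y_t+\xi_t-\xi_{t-1}.$$

Both $M_t$ and $\xi_t$ are centered functions of $\epsilon_{t-\ell+1},\dots,\epsilon_t$, with coordinates $O(L^2)$. The $M_t$ are martingale differences with constant covariance. Their partial sums differ from those of $y_t$ by a bounded vector, so this covariance is $\tilde f$.

For $t$ in block $i$, define

$$\zeta_t=w(t-c_i)M_t+\{w(t+1-c_i)-w(t-c_i)\}\xi_t,$$

and define $\zeta_t'$ with $w'$. Both vanish unless $|t-c_i|\le3m$. Summation by parts gives $\tilde Y_i=m^{-1/2}\sum\zeta_t$ and $\tilde Z_i=m^{-1/2}\sum\zeta'_t$, with sums over block $i$. The increments of the tapers are at most $1/m\le1/(bL^2)$, so

$$\|A^*\zeta_t\|_{(2)}\lesssim[A],\qquad\|A^*\zeta_t\|\lesssim L^2\beta(A)\quad\text{a.s.} \tag{10}$$

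Finite memory and (7) now give

$$\|A^*\tilde Y_i\|_{(2)}\lesssim\sqrt L\,[A],\qquad\|A^*\tilde Y_i\|_{(2q)}\lesssim L^3\sqrt b\,[A]. \tag{11}$$

The same bounds hold for $\zeta'_t$ and $\tilde Z_i$.

The matrix $\check f-\tilde f$ is the Hermitian part of $n_0^{-1}\sum(\zeta_t\zeta_u'^*-\mathbb E\zeta_t\zeta_u'^*)$, summed over pairs $t,u$ in a common block. Assign the pairs with $|t-u|<\ell$ to $E^{\rm near}$ and the others to $E^{\rm far}$. The bounds below also hold with $\zeta$ and $\zeta'$ exchanged, so it suffices to treat the unsymmetrized sums.

*Step 3: near pairs.* Let $V_t=\sum_{u:|u-t|<\ell}(A^*\zeta_t)(A'^*\zeta'_u)^*$. By (10),

$$\|V_t\|_{(2)}\lesssim L^3\beta(A)[A'],\qquad\|V_t\|_F\lesssim L^5b\,\beta(A)[A']\quad\text{a.s.}$$

For any $T$ consecutive times, (7) gives

$$\Big\|\sum_t(V_t-\mathbb EV_t)\Big\|_{(q)}\lesssim(L^4\sqrt T+L^7b)\,\beta(A)[A']. \tag{12}$$

Take $T=8n_0$ and divide by $n_0$. The result is $O(L^4n_0^{-1/2})\beta(A)[A']$, which proves the second bound in (8).

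*Step 4: far pairs.* Within block $i$, let

$$S_i=m^{-1}\sum_{|t-u|\ge\ell}(A^*\zeta_t)(A'^*\zeta_u')^*.$$

This matrix is centered. Consider $V'_t=(A^*\zeta_t)\big(\sum_{u\le t-\ell}A'^*\zeta'_u\big)^*$, with $u$ restricted to the block. Its two factors are independent, so $\|V'_t\|_{(2)}^2\lesssim m\ell[A]^2[A']^2$. Also $\mathbb E(V'_t\mid\mathcal F_{t-\ell})=0$, so terms at distance at least $\ell$ are orthogonal. The pairs with $u\ge t+\ell$ are handled symmetrically. Therefore

$$\|S_i\|_{(2)}\lesssim L[A][A'].$$

Next, $S_i$ equals the centered product $(A^*\tilde Y_i)(A'^*\tilde Z_i)^*$ minus the centered near-pair contribution of the block. By (11), and by (12) with $T=8m$,

$$\|S_i\|_{(q)}\lesssim L^6b[A][A'].$$

Fact 1, applied across blocks, yields

$$\Big\|\frac1N\sum_iS_i\Big\|_{(q)}\lesssim\Big(\frac{L^{3/2}}{\sqrt N}+\frac{L^7b}N\Big)[A][A']\lesssim L^{7/2}\sqrt{b/n_0}\,[A][A'].$$

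This proves the first bound in (8).

For a Gaussian series, $\|A^*Y_i\|_{(4)}\lesssim\|A^*Y_i\|_{(2)}$. Step 1 gives $\|A^*(Y_i-\tilde Y_i)\|_{(4)}\le[A]$. Hence $\|A^*\tilde Y_i\|_{(4)}\lesssim\sqrt L[A]$, and likewise for $\tilde Z_i$. The whole centered product then satisfies both moment bounds established for $S_i$. We may thus assign all pairs to $E^{\rm far}$.

*Step 5: the uniform bound.* With $X_i^\pm=\tilde Y_i\pm\tilde Z_i$, we have

$$a^*\check fa=\frac1{4N}\sum_i\left(|a^*X_i^+|^2-|a^*X_i^-|^2\right).$$

Applying (7) directly to the tapered $y_t$ shows that each coordinate of $X_i^\pm$ has $q$th moment norm $O(L^2)$. Replace $X_i^\pm$ by zero when $\|X_i^\pm\|_\infty>M_0$, for a suitable $M_0\asymp L^2$. The probability of any replacement is at most $2Npe^{-q}$. Since $\|X_i^\pm\|_\infty\lesssim L\sqrt m$ almost surely, the second-moment matrices change entrywise by at most $(np)^{-3}$. This is negligible, as in Step 1.

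Apply Fact 2 to each sign with $\mathcal T=\{a:[a]\le1\}$ and $\delta_0=C''L^{7/2}b/\sqrt N$. Its hypotheses hold for a large constant $C''$ and large $n$, because $\delta_0=O(1/L)$ and its logarithms are $O(L)$. Its failure probability is at most $2e^{-L^3}$. By (11), the resulting deviation is

$$O(L\delta_0)=O\big(L^{11/2}b\sqrt{b/n_0}\big).$$

Homogeneity gives (9). For large $n$, the failure probabilities in all five steps sum to at most $e^{-JL}$. ∎

**Lemma 2** (The balancing matrix). *Suppose $\|\hat f_l-f_l\|_\infty\lesssim\eta$ for $l=1,2$. Then $\Delta$ satisfies (4). For a constant $C_2$, every Hermitian $D$ satisfying (4) obeys*

$$\|\Lambda(D)\|\le C_2,\qquad\operatorname{tr}\{\Lambda(D)f_l\}\le C_2B,\qquad\beta(\Lambda(D)^{1/2})^2\le2b^2,\qquad\pm D\preceq\frac2\nu\Lambda(D).$$

*Proof.* Every row of $\Delta$ has Euclidean norm at most $1/\nu$. By Cauchy–Schwarz, $\sum_jr_j(\Delta)^2\le\min(B^2,s/\nu^2)=b^2$. For $\|D\|_1\le B$ we have

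$$\|\hat f_1D\hat f_2-f_1Df_2\|_\infty\lesssim\eta B.$$

Since $f_1\Delta f_2=f_2-f_1$ and $\eta B$ is small, $\Delta$ satisfies (4).

The same estimate gives $\|f_1Df_2\|_\infty\lesssim1$ whenever $D$ satisfies (4). Thus

$$\nu\operatorname{tr}(D^2f_l)\le\operatorname{tr}(Df_1Df_2)\lesssim B.$$

The diagonal summand of $\Lambda(D)$ has norm at most $1$ and trace at most $B$. Also $\|Dx\|^2\le\sum_jr_j(D)^2\le b^2$ for $\|x\|_\infty\le1$. These facts prove the first three bounds.

For the last bound, write $x=x_1+x_2$, where $x_1$ keeps the coordinates with $r_j(D)>1$. Then

$$x^*Dx=x_2^*Dx_2+2\operatorname{Re}(x_1^*Dx)-x_1^*Dx_1,$$

and so

$$|x^*Dx|\le\sum_{j:\,r_j(D)\le1}r_j(D)|e_j^*x|^2+(1+1/\nu)\|x_1\|^2+\|Dx\|^2\le\frac2\nu\, x^*\Lambda(D)x.\qquad∎$$

For $\gamma\ge1$, call $\Lambda\succeq0$ **$\gamma$-balanced** if

$$\|\Lambda\|\le2C_2,\qquad\operatorname{tr}(\Lambda f_l)\le2C_2B\quad(l=1,2),\qquad\beta(\Lambda^{1/2})^2\le4b^2/\theta, \tag{13}$$

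$$\gamma^{-1}(\Omega_2+\Lambda)\preceq\Omega_1+\Lambda\preceq\gamma(\Omega_2+\Lambda). \tag{14}$$

Fix a stage, and write $\Lambda=\Lambda_k$ and $U_l=(\Omega_l+\Lambda)^{-1}$. We will use $U_l\preceq f_l$, $\|\Lambda^{1/2}U_l^{1/2}\|\le1$, and

$$U_1\Delta U_2=U_2-U_1,\qquad\Omega_1U_1=I-\Lambda U_1,\qquad\Omega_1U_2=I+(\Delta-\Lambda)U_2. \tag{15}$$

Set $Q_1=\Lambda+\operatorname{diag}\{r_j(\Delta)\}+\Delta U_2\Delta$. The *test matrices* for condition 1 are

$$e_j,\qquad a_j=\Omega_1U_1e_j,\qquad a_j'=\Omega_1U_2e_j\quad(1\le j\le p),\qquad\Lambda^{1/2},\qquad Q_1^{1/2}.$$

Define $Q_2$ and the test matrices for condition 2 by exchanging the conditions. All of them are $\mathcal G$-measurable.

Let $\mathcal A_k$ be the event that, in both conditions, (9) holds and (8) holds for every ordered pair of test matrices. Lemma 1 gives

$$\mathbb P(\mathcal A_k^c)\le2(3p+2)^2e^{-JL}. \tag{16}$$

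The hypothesis of Lemma 2 holds on $\mathcal A_k$. For Hermitian $\delta$, put

$$\mathcal N(\delta)=\|U_1^{1/2}\delta U_2^{1/2}\|_F,\qquad\text{and let}\qquad\mu=\eta b\sqrt\theta\le\eta B .$$

The constants in the next two lemmas do not depend on $\gamma$.

**Lemma 3** (Gradient of the balanced loss). *On $\mathcal A_k$, if $\Lambda$ is $\gamma$-balanced, then $\hat U_l$ is well defined and Hermitian, and the following hold.*

*(i) For all $a$, $\;a^*\hat U_la\ge0.9\|a\|_{U_l}^2-4(\eta/b)\|a\|_1^2$.*

*(ii) $\hat U_l=V_l+F_l^0$, where $0.9U_l\preceq V_l\preceq1.1U_l$ and $\|F_l^0\|_\infty\lesssim\eta$.*

*(iii) For all Hermitian $\delta$, $\;|\operatorname{tr}\{\delta G(\Delta)\}|\lesssim\eta\sqrt\gamma\,\|\delta\|_1+\mu\,\mathcal N(\delta)$.*

*Proof.* We give the calculations for condition 1. Those for condition 2 are symmetric. Write $E_l=\hat f_l-f_l$.

*Step 1: sizes of the test matrices.* Let $v=U_2^{1/2}z$ with $\|z\|\le1$. Then

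$$\|v\|_\infty\lesssim1,\qquad\|v\|_{\Omega_2}\le1,\qquad\|v\|_{\Omega_1}\le\sqrt\gamma,\qquad\|\Lambda v\|_1\le2b.$$

The vector $\Delta v$ has at most $s$ nonzero coordinates, and $\|\Delta v\|\le\|\Omega_1v\|+\|\Omega_2v\|\lesssim\sqrt\gamma$. Also $\|\Delta v\|_1\le B\|v\|_\infty$. Therefore

$$\beta(\Delta U_2^{1/2})\lesssim\min(B,\sqrt{s\gamma})\le\min(B,b\sqrt\gamma).$$

Furthermore,

$$\operatorname{tr}(\Delta U_2\Delta f_1)\le\operatorname{tr}(\Delta f_2\Delta f_1)=\operatorname{tr}\{\Delta(f_2-f_1)\}\lesssim B .$$

Combining these estimates with (13), (15), $\|U_l^{1/2}e_j\|\lesssim1$ and $B\le b^2$, we obtain

$$[e_j],\,[a_j]\lesssim1,\qquad[a'_j]\lesssim\sqrt\gamma,\qquad[\Lambda^{1/2}],\,[Q_1^{1/2}]\lesssim\sqrt B,$$

$$\beta(Q_1^{1/2})^2\lesssim\min(B^2,b^2\gamma)\le Bb\sqrt\gamma .$$

By (8), every test matrix $A$ satisfies

$$\|\Lambda^{1/2}E_1A\|_F\lesssim\eta\sqrt B\,[A],\qquad\|Q_1^{1/2}E_1A\|_F\lesssim\eta\sqrt B\,\gamma^{1/4}[A]. \tag{17}$$

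We also have

$$\|\Lambda^{1/2}E_1^{\rm near}Q_1^{1/2}\|_F\lesssim\mu. \tag{18}$$

Indeed, (8) bounds the left side by a multiple of $\eta\sqrt{bB/\theta}$, which equals $\mu$ when $\theta^2=B/b$. In the Gaussian case the left side is zero.

*Step 2: proof of (i).* By (9),

$$v^*\hat f_1v\ge(1-2\eta b)\|v\|_{f_1}^2-2(\eta/b)\|v\|_1^2 .$$

Take $v=a-\Lambda^{1/2}z$ and use $\|\Lambda^{1/2}z\|_1\le2b\|z\|$. Since $\eta b$ is small,

$$v^*\hat f_1v+\|z\|^2\ge0.9\left(\|v\|_{f_1}^2+\|z\|^2\right)-4(\eta/b)\|a\|_1^2 .$$

The case $a=0$ gives $I+\Lambda^{1/2}\hat f_1\Lambda^{1/2}\succeq0.9I$. Hence $I+\hat f_1\Lambda$ is invertible, and

$$P:=\Lambda(I+\hat f_1\Lambda)^{-1}=\Lambda^{1/2}(I+\Lambda^{1/2}\hat f_1\Lambda^{1/2})^{-1}\Lambda^{1/2}$$

satisfies $0\preceq P\preceq2\Lambda$. In particular, $\hat U_1=\hat f_1-\hat f_1P\hat f_1$ is Hermitian.

The minima over $z$ of $v^*\hat f_1v+\|z\|^2$ and of $\|v\|_{f_1}^2+\|z\|^2$ are $a^*\hat U_1a$ and $a^*U_1a$, respectively. This proves (i).

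*Step 3: terms involving one condition.* Let $F_l=\hat U_l-U_l$ and $R_l=(I+f_l\Lambda)^{-1}=U_l\Omega_l$. Direct multiplication gives $F_1=(I+\hat f_1\Lambda)^{-1}E_1R_1^*$. The resolvent identity gives $(I+\hat f_1\Lambda)^{-1}=R_1-R_1E_1P$. With $\mathcal E_1=E_1-E_1PE_1$, it follows that

$$F_1=R_1\mathcal E_1\Omega_1U_1,\qquad F_1(I+\Delta U_2)=R_1\mathcal E_1\Omega_1U_2 .$$

For $A=\Omega_1U_1$ or $A=\Omega_1U_2$, write

$$R_1\mathcal E_1A=\left\{R_1(E_1^{\rm far}-E_1PE_1)A+E_1^{\rm near}A-U_1\Lambda E_1^{\rm near}\right\}-U_1\Lambda E_1^{\rm near}(A-I).$$

The rows of $R_1$ are $a_j^*$, and those of $U_1\Lambda$ are $(e_j-a_j)^*$. Every entry of a near term inside the braces has a coordinate vector on one side, for which $\beta=1$. By (8), (17) and $\eta B\le1$, the matrix in braces has entries $O(\eta)$ for the first choice of $A$ and $O(\eta\sqrt\gamma)$ for the second.

By (15), the last term has the form $U_1^{1/2}WU_1^{1/2}$ for the first choice and $U_1^{1/2}W'U_2^{1/2}$ for the second, where

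$$W=U_1^{1/2}\Lambda E_1^{\rm near}\Lambda U_1^{1/2},\qquad W'=-U_1^{1/2}\Lambda E_1^{\rm near}(\Delta-\Lambda)U_2^{1/2}.$$

We have $\Lambda U_1\Lambda\preceq Q_1$ and $(\Delta-\Lambda)U_2(\Delta-\Lambda)\preceq2Q_1$. Thus (18) gives $\|W\|_F+\|W'\|_F\lesssim\mu$.

As $\mu$ is small, (ii) follows with $V_1=U_1^{1/2}(I+W)U_1^{1/2}$. We also obtain

$$|\operatorname{tr}\{\delta F_1(I+\Delta U_2)\}|\lesssim\eta\sqrt\gamma\,\|\delta\|_1+\mu\,\mathcal N(\delta). \tag{19}$$

*Step 4: the cross term.* By (15),

$$G(\Delta)=F_1(I+\Delta U_2)-\{F_2(I-\Delta U_1)\}^*+F_1\Delta F_2 .$$

The first two terms are covered by (19) and its counterpart for condition 2. For the third, use

$$R_1^*\Delta R_2=\Delta-\Lambda U_1\Delta-\Delta U_2\Lambda+\Lambda U_2\Lambda-\Lambda U_1\Lambda .$$

Cauchy–Schwarz, applied to each of the five terms, gives $|x^*R_1^*\Delta R_2y|\le5\|x\|_{Q_1}\|y\|_{Q_2}$. For the first term it is applied with the weights $|\Delta_{jj'}|$.

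Entry $(j,j')$ of $F_1\Delta F_2$ is this form evaluated at $x=\mathcal E_1a_j$ and $y=\mathcal E_2\Omega_2U_2e_{j'}$. By (17),

$$\|x\|_{Q_1}\le\|Q_1^{1/2}E_1a_j\|+2\|\Lambda^{1/2}E_1Q_1^{1/2}\|_F\|\Lambda^{1/2}E_1a_j\|\lesssim\eta\sqrt B\,\gamma^{1/4},$$

and the same bound holds for $\|y\|_{Q_2}$. Hence $\|F_1\Delta F_2\|_\infty\lesssim\eta^2B\sqrt\gamma\le\eta\sqrt\gamma$, which proves (iii). ∎

**Lemma 4** (Restricted strong convexity). *Under the conditions of Lemma 3, there is a constant $C'$ such that every Hermitian $\delta$ satisfies*

$$\operatorname{tr}(\delta\hat U_1\delta\hat U_2)\ge0.4\,\mathcal N(\delta)^2-C'(\eta/b)\|\delta\|_1^2 .$$

*Proof.* By Lemma 3(ii), the left side equals

$$\operatorname{tr}(\delta\hat U_1\delta V_2)+\operatorname{tr}(\delta V_1\delta\hat U_2)-\operatorname{tr}(\delta V_1\delta V_2)+\operatorname{tr}(\delta F_1^0\delta F_2^0).$$

Let $z$ be an auxiliary random vector with $\mathbb E_zzz^*=V_2$. Minkowski's inequality gives $\mathbb E_z\|\delta z\|_1^2\le\|V_2\|_\infty\|\delta\|_1^2\lesssim\|\delta\|_1^2$. Apply Lemma 3(i) to $a=\delta z$ and average over $z$. This bounds the first trace below by $0.81\,\mathcal N(\delta)^2-O(\eta/b)\|\delta\|_1^2$. The second trace obeys the same bound.

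The third trace is at most $1.21\,\mathcal N(\delta)^2$. The fourth has modulus $O(\eta^2)\|\delta\|_1^2$, and $\eta^2\le\eta/b$. Adding the four estimates proves the lemma. ∎

**Proof of Theorem 1.** By (16), the event $\bigcap_{k\le K}\mathcal A_k$ has probability at least $1-(np)^{-H}$ for large $n$. We work on this event.

Let $C_*=10/\nu+\max_l\|f_l\|_\infty$. We prove by induction that

$$\Lambda_k\text{ is }C_*g_k^2\text{-balanced}\qquad\text{and}\qquad\|\Delta-D_{k-1}\|_1\le2bg_k. \tag{20}$$

For $k=1$ we have $\Lambda_1=0$ and $g_1^2\ge B$. For either $l$,

$$|x^*\Delta x|\le B\|x\|_\infty^2\le B\|f_l\|_\infty\|x\|_{\Omega_l}^2,$$

which gives (14). Also $\|\Delta\|_1\le B\le b\sqrt B\le bg_1$.

*The error at stage $k$.* Assume (20). Lemma 2 shows that $\Delta\in\mathcal D_k$. Put $\delta=D_k-\Delta$, so that $\|\delta\|_1\le4bg_k$. Take $D=\Delta$ in (5) and use $G(D_k)=G(\Delta)+\hat U_1\delta\hat U_2$. Lemmas 3 and 4 give

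$$0.4\,\mathcal N(\delta)^2\le C'\eta g_k\|\delta\|_1+C'\mu\,\mathcal N(\delta)+\tau_k(\|\Delta\|_1-\|D_k\|_1)+1/n .$$

Since $\eta/\tau_0$ is small, $C'\eta g_k\le\tau_k/2$. For complex numbers, $|u|+|v|-|u+v|\le2\min(|u|,|v|)$. Applying this to the entries of $\delta$ and $\Delta$ yields

$$0.2\,\mathcal N(\delta)^2+\tfrac12\tau_k\|\delta\|_1\le2\tau_k\min(\sqrt s\,\|\delta\|_F,\;B)+C''\mu^2+1/n .$$

By (13), $\|U_l^{-1}\|\lesssim1$, so $\|\delta\|_F\lesssim\mathcal N(\delta)$. The remaining terms satisfy

$$\mu^2\le b^2\tau_k^2\le s\tau_k^2/\nu^2,\qquad\mu^2\le\eta B\le B\tau_k,\qquad1/n\le\min(\tau_k^2,\tau_k).$$

Consequently, for a constant $C_3$,

$$\|\delta\|_F^2+\mathcal N(\delta)^2+\tau_k\|\delta\|_1\le C_3\min(s\tau_k^2,\;B\tau_k). \tag{21}$$

*Passing to stage $k+1$.* We may assume $2C_3B\tau_0\le1$. Note that $g_k\le g_{k+1}^2$.

If $b=B$, then $\|\delta\|_1\le2B\le2bg_{k+1}$. Otherwise $s\le b^2$, and (21) gives

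$$\|\delta\|_1^2\le2B\cdot C_3s\tau_k\le b^2g_k\le b^2g_{k+1}^2 .$$

This proves the second part of (20) at stage $k+1$.

Lemma 2 and the update in step (C) show that $\Lambda_{k+1}$ satisfies (13). To verify (14), let $\alpha_l=x^*(\Omega_l+\Lambda_{k+1})x$. By (21), $\mathcal N(\delta)\le g_{k+1}$. Since $\Lambda_k\preceq2\Lambda_{k+1}$,

$$|x^*\delta x|\le\mathcal N(\delta)\,\|x\|_{\Omega_1+\Lambda_k}\|x\|_{\Omega_2+\Lambda_k}\le2g_{k+1}\sqrt{\alpha_1\alpha_2}.$$

Lemma 2 also gives $\pm D_k\preceq(2\theta/\nu)\Lambda_{k+1}$. Therefore

$$|\alpha_1-\alpha_2|=|x^*\Delta x|\le(2\theta/\nu)\min(\alpha_1,\alpha_2)+2g_{k+1}\sqrt{\alpha_1\alpha_2}.$$

Using $2g_{k+1}\sqrt{\alpha_1\alpha_2}\le\alpha_1/2+2g_{k+1}^2\alpha_2$, we obtain

$$\alpha_1\le(2+4\theta/\nu+4g_{k+1}^2)\,\alpha_2\le C_*g_{k+1}^2\alpha_2 .$$

The reverse inequality is symmetric. This completes the induction.

Finally, the choice of $K$ gives $g_K\le2\sqrt\theta$, so $\tau_K\le2\tau$. Inequality (21) at $k=K$ proves the theorem. ∎

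**Proof of Theorem 2.** Take $\nu=1/(16\pi)$. Let $\psi(z)=\sum_u\psi_uz^u$ be $1-z$ if $\lambda=0$, be $1+z$ if $\lambda=\pi$, and be $1-2z\cos\lambda+z^2$ otherwise. Its zeros are $e^{\pm\mathrm i\lambda}$, and they are simple.

For a small $c>0$ depending on $\lambda$, put

$$d_0=\lfloor\min(B^2,s/4)\rfloor,\qquad\sigma=\min\big(1,c\sqrt{b/n}\big),\qquad d=\lfloor\min(s/4,\,B/\sigma,\,\sigma^{-2})\rfloor .$$

Then $d_0,d\ge1$, $d_0\asymp b^2$ and $1+d_0+d\le p$. Choose disjoint sets $S_0,S\subseteq\{2,\dots,p\}$ of sizes $d_0$ and $d$. Let $v=d_0^{-1/2}\mathbf 1_{S_0}$. Let $\phi$ range over the vectors supported on $S$ with entries in $\{0,\sigma\}$. Thus $\|\phi\|\le1$ and $\|\phi\|_1\le B$.

*The processes.* Set $\Pi_1=I+(8\pi)^{-1}(e_1v^T+ve_1^T)$ and $\Pi_2=I$. Take mutually independent centered Gaussian vectors $u_{l,t}$ with covariance $\Pi_l^{-1}$ and standard normal scalars $\chi_{l,t}$. Define

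$$z_{l,t}=u_{l,t}+\mathbf 1_{S_0}\sum_h\psi_h\chi_{l,t-h},\qquad x_{l,t}=A_\phi z_{l,t},\qquad A_\phi=I+v\phi^T .$$

These are Gaussian moving averages of order at most two, and their coordinate variances are bounded by a numerical constant. Assumption 1 therefore holds with numerical constants.

Since $\psi(e^{\pm\mathrm i\lambda})=0$, we have $f_l=(2\pi)^{-1}A_\phi\Pi_l^{-1}A_\phi^T$. Now $A_\phi^{-1}=I-v\phi^T$ and $\Pi_l$ both have norm at most $2$, so $f_l\succeq\nu I$. The difference is

$$\Delta_\phi=2\pi A_\phi^{-T}(\Pi_1-\Pi_2)A_\phi^{-1}=\tfrac14\left\{e_1(v-\phi)^T+(v-\phi)e_1^T\right\}.$$

It satisfies $\|\Delta_\phi\|_0\le s$, $\|\Delta_\phi\|_1\le B$ and $\|\Delta_\phi\|_F\le1/2$. Moreover,

$$\|\Delta_\phi-\Delta_{\phi'}\|_F^2=\|\phi-\phi'\|^2/8. \tag{22}$$

*The divergence between neighbors.* Suppose $\phi$ and $\phi'$ differ only at $j\in S$, and fix $l$. The coordinates of $x_{l,t}$ in $S$ equal those of $z_{l,t}$. They are i.i.d. standard normal and independent of the other coordinates of $z_l$.

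Conditionally on these coordinates, the remaining observations are Gaussian, with a covariance matrix $\Sigma$ that does not depend on $\phi$. Their conditional means under $\phi$ and $\phi'$ differ at time $t$ by $\pm\sigma z_{l,jt}v$. Let $v^{(t)}$ be the unit vector equal to $v$ at time $t$ and zero at other times. Averaging the conditional Kullback–Leibler divergence gives

$$\frac{\sigma^2}2\sum_{t=1}^n(v^{(t)})^T\Sigma^{-1}v^{(t)} .$$

Use an orthonormal basis containing $v$ at each time. Each summand is then the reciprocal of the conditional variance of $v^Tz_{l,t}$ given all other coordinates of the sample.

Condition, in addition, on the components of $z_l$ orthogonal to $v$ at all times in $\mathbb Z$. Since $v^T\Pi_lv=1$, the sequence $v^Tz_{l,t}$ is then a known sequence plus a stationary Gaussian sequence with spectral density

$$(2\pi)^{-1}\{1+d_0|\psi(e^{\mathrm i\omega})|^2\}.$$

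Kolmogorov's interpolation formula states that a stationary Gaussian sequence with spectral density $\varphi/(2\pi)$ has conditional variance $\{(2\pi)^{-1}\int_{-\pi}^\pi\varphi^{-1}\}^{-1}$ at one time, given all other times. Additional conditioning only decreases variance, so

$$(v^{(t)})^T\Sigma^{-1}v^{(t)}\le\frac1{2\pi}\int_{-\pi}^\pi\frac{d\omega}{1+d_0|\psi(e^{\mathrm i\omega})|^2}\le\frac{C_\lambda}{\sqrt{d_0}} .$$

The last inequality holds because the zeros of $\psi$ are simple. The divergence for the two samples together is thus at most $C_\lambda n\sigma^2/\sqrt{d_0}$, which is at most $1/2$ for small $c$. By Pinsker's inequality, neighboring laws are within total variation distance $1/2$.

*Reduction to testing.* Given $\check\Delta$, let $\check\phi$ minimize $\|\check\Delta-\Delta_{\check\phi}\|_F$ over the hypercube. Let $X\le d$ be the Hamming distance between $\check\phi$ and $\phi$.

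Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that $\max_\phi\mathbb E_\phi X\ge d(1-\alpha)/2$ when neighboring laws are within total variation distance $\alpha$. Some $\phi$ therefore has $\mathbb E_\phi X\ge d/4$, and hence $\mathbb P_\phi(X\ge d/8)\ge1/8$. On that event, (22) and the triangle inequality give

$$\|\check\Delta-\Delta_\phi\|_F^2\ge\frac{\sigma^2X}{32}\ge\frac{d\sigma^2}{256}\ge\frac1{512}\min\Big(\frac{s\sigma^2}4,\;B\sigma,\;1\Big)\ge c_\lambda\min\Big(\frac{sb}n,\;B\sqrt{\frac bn},\;1\Big).\qquad∎$$
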